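# Analysis of Polyak Target Networks with Nonlinear Function Approximation: Sharp Discount Thresholds for Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a linear critic and on-policy data, temporal difference (TD) learning with a Polyak-averaged target network converges at every discount factor. It has been asked whether this mechanism can also repair TD learning with nonlinear critics. We determine exactly how far its stability extends for linear networks of depth $L\ge2$ with balanced initialization. For any widths and any target rate, the on-policy mean dynamics are bounded on every problem if and only if
$$\gamma\le\Big(\frac{1-1/L}{\cos(\pi/(2L))}\Big)^{L}.$$
This threshold equals $1/2$ for two layers and tends to $1/e$ with the depth. Above it, the value estimates can grow exponentially, although they stay bounded without the target network. We then show that ReLU networks with an output bias have no safe discount factor. On a two-state episodic problem, the sampled algorithm diverges from random initialization, while TD learning without a target converges to the true value function.

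## 1 INTRODUCTION

Many deep actor-critic algorithms keep two copies of the critic [15, 10, 11]. The online network regresses on bootstrapped values. These values come from a target network, whose weights are an exponential moving average, or Polyak average, of the online weights. Like the periodic copies of [16], this device is meant to stabilize learning.

Barakat, Bianchi and Lehmann [4] analyzed it under linear function approximation (FA). Assuming bounded iterates, they proved that the critic tracks the TD solution at every discount factor. They concluded by asking whether a target network can remedy the failure of TD learning under nonlinear FA [21].

Under linear FA, averaging the weights averages the value functions. A slow target therefore performs a damped projected value iteration, which is a contraction on-policy. For a network with two or more layers, the averaged weights no longer represent the averaged function. We measure the effect of this discrepancy in the most favorable case, where the policy is fixed and the data are on-policy.

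Our contributions are the following. First, we study deep linear critics. They represent the same functions as the critic of [4], so only the parameterization changes. We prove a spectral condition for boundedness and construct matching divergent examples. Together they give the exact critical discount factor at every depth (Th. 5.4). The proof reduces stability to a question about the arc length of the curve $\sigma\mapsto e^{\sigma M}v$, where $M$ is the matrix of the projected Bellman operator. We answer that question by complex analysis.

Second, we study ReLU critics with one hidden layer of any width and an output bias. For every $\gamma\in(0,1)$, we prove that the sampled algorithm can diverge with stepsizes that satisfy the conditions of [4] (Th. 6.1). In both settings, removing the target network removes the divergence. The question of [4] thus has a negative answer for the Polyak rule. The appendix contains the proofs.

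## 2 RELATED WORK

**Stability results.** Target-based methods with linear FA are analyzed for policy evaluation in [14], for Q-learning in [22, 13], and for actor-critic in [4]. For nonlinear critics, Fellows et al. [9] and Asadi et al. [2] prove convergence with periodic copies under contraction or curvature conditions. Without a target, Brandfonbrener and Bruna [6] use homogeneity to show that on-policy TD values cannot tend to infinity. Asadi et al. [3] propose to match the two networks in function space instead of parameter space.

**Divergence results.** The on-policy counterexample of Tsitsiklis and Van Roy [21] uses a spiral approximator and no target. Piché et al. [17] show that periodic targets can destabilize linear TD learning, using off-policy data. Zhang and Zhang [23] obtain divergence with a nonlinear critic by reordering two finite gradient steps between target copies. Our examples are on-policy and persist with infinitesimal steps. We know of no earlier exact discount threshold for Polyak targets with multilayer critics. Table 1 gives a summary.

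*Table 1: Closest results.*

| | Critic | Target | Data | Conclusion |
|---|---|---|---|---|
| [21] | spiral | none | on-policy | divergence |
| [6] | homogeneous network | none | on-policy | values do not tend to infinity |
| [4] | linear | Polyak | on-policy | convergence for every $\gamma$, if bounded |
| [17] | linear | periodic | off-policy | divergence |
| **Th. 5.4** | deep linear | Polyak | on-policy | exact threshold on $\gamma$ |
| **Th. 6.1** | ReLU, output bias | Polyak | on-policy | divergence for every $\gamma$ |

**Techniques.** We use the conservation laws of layered networks [1, 7] and rescaling at infinity in the manner of Borkar and Meyn [5]. Lem. A.2 uses a harmonic minorant, a method from the theory of sharp conjugate function inequalities [18, 8]. Lem. A.3 uses the classical discretization of logarithmic potentials [20].

## 3 PRELIMINARIES

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\|x\|_B^2=x^TBx$, and $x_+=\max(x,0)$. The notation $f\asymp g$ means that $f/g$ lies between two positive constants. The constant $C$ may change from line to line.

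We fix the policy and a finite state space. Let $P$ be the transition matrix, $R$ the vector of expected rewards, $\rho$ the initial distribution and $\gamma\in(0,1)$ the discount factor. A row of $P$ may sum to less than one. The missing mass is the probability that the episode ends, in which case the bootstrapped value is zero.

The critic is updated along a Markov chain $(\tilde S_t)$ with kernel
$$\tilde P=qP+(\mathbf 1-qP\mathbf 1)\rho^T,\qquad q\in\{1,\gamma\}.$$
We call $q=1$ *trajectory sampling*. The choice $q=\gamma$ is the *restart sampling* of [4]. The following assumption is in force throughout.

**Assumption 3.1.** The kernel $\tilde P$ is irreducible.

Let $d$ be its stationary distribution and $D=\operatorname{diag}(d)$. Since $q\,d^TP\le d^T$, Jensen's inequality gives the contraction property used in [21, 4]:
$$\|\gamma PV\|_D\le\kappa\|V\|_D,\qquad \kappa:=\gamma/\sqrt q<1. \tag{1}$$
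Thus $\kappa=\gamma$ under trajectory sampling and $\kappa=\sqrt\gamma$ under restart sampling.

## 4 TARGET-BASED CRITIC WITH NONLINEAR APPROXIMATION

### 4.1 Critic update

Let $V_\omega$ be a network with weights $\omega$. Let $R_{t+1}$ and $S_{t+1}$ be the reward and the successor of $\tilde S_t$ under $P$. The nonlinear version of the critic of [4] is
$$
\begin{aligned}
\omega_{t+1}&=\omega_t+\beta_t\big(R_{t+1}+\gamma V_{\bar\omega_t}(S_{t+1})-V_{\omega_t}(\tilde S_t)\big)\nabla V_{\omega_t}(\tilde S_t),\\
\bar\omega_{t+1}&=\bar\omega_t+\xi_t(\omega_{t+1}-\bar\omega_t).
\end{aligned}\tag{2}
$$
Both networks start from the same weights. For a stepsize ratio $\tau=\xi_t/\beta_t>0$, the mean dynamics are
$$
\dot\omega=\sum_s d(s)\,(R+\gamma PV_{\bar\omega}-V_\omega)(s)\,\nabla V_\omega(s),\qquad \dot{\bar\omega}=\tau(\omega-\bar\omega). \tag{ODE}
$$
*Target-free* TD learning replaces $\bar\omega$ by $\omega$ in the update of $\omega$.

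### 4.2 Two baselines

Suppose that $V_\omega$ is linear in its output weights $\omega^{\rm out}$. As in [6], Euler's identity and (1) show that the target-free mean dynamics satisfy
$$\tfrac12\tfrac{d}{dt}\|\omega^{\rm out}\|^2=V_\omega^TD(R+\gamma PV_\omega-V_\omega)\le\|V_\omega\|_D\big(\|R\|_D-(1-\kappa)\|V_\omega\|_D\big). \tag{3}$$

Suppose instead that the target is copied whenever the regression reaches a stationary point. The same identity gives $\|V_{j+1}\|_D^2=V_{j+1}^TD(R+\gamma PV_j)$ for successive copies. Hence $\|V_{j+1}\|_D\le\|R\|_D+\kappa\|V_j\|_D$, and the copies are bounded at every discount factor.

## 5 STABILITY ANALYSIS FOR DEEP LINEAR CRITICS

Let $V_\omega(s)=W_L\cdots W_1\phi(s)$, with $L\ge2$, scalar output and arbitrary hidden widths. Let $\Phi$ be the matrix with rows $\phi(s)^T$.

**Assumption 5.1.** The columns of $\Phi$ are linearly independent.

**Assumption 5.2 (balanced initialization).** At time zero, $W_{l+1}^TW_{l+1}=W_lW_l^T$ for $1\le l<L$.

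The second assumption is customary for deep linear networks [1]. Define
$$k=L-1,\quad p=1-\tfrac1L,\quad \bar G=\Phi^TD\Phi,\quad b=\bar G^{-1}\Phi^TDR,\quad M=\gamma\bar G^{-1}\Phi^TDP\Phi .$$
The projected Bellman operator acts on coefficients by $u\mapsto b+Mu$. By (1), $\|Mu\|_{\bar G}\le\kappa\|u\|_{\bar G}$, so the eigenvalues of $M$ have modulus at most $\kappa$. In [4], the slow dynamics are stable because $M-I$ is Hurwitz. We look for the condition that replaces this one when $L\ge2$.

### 5.1 Reduced dynamics

**Lemma 5.1.** Under Assumptions 5.1 and 5.2, and with time multiplied by $\tau$, (ODE) reduces to
$$
\tau\dot w=\|w\|^k\bar G(y-u),\qquad \dot{\bar w}=w-\bar w,\qquad \dot{\bar a}=\|w\|-\bar a, \tag{4}
$$
where $u=\|w\|^kw$, $y=b+\bar a^kM\bar w$, $\bar w(0)=w(0)$ and $\bar a(0)=\|w(0)\|$. Here $V_\omega=\Phi u$ and $V_{\bar\omega}=\bar a^k\Phi\bar w$, and every online layer has norm $\|w\|$. Solutions exist for all $t\ge0$. They satisfy $\|\bar w\|\le\bar a$ and $\|w\|\le C(1+\bar a)$.

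We explain the origin of the threshold before stating it. When the weights are large, $b$ is negligible and the regression is fast, so that $u\approx\bar a^kM\bar w$. Impose this equality and set $X=e^t\bar w$ and $A=e^t\bar a$. In the clock $d\sigma=(A/\|MX\|)^p\,dt$, the system becomes
$$X'=MX,\qquad A'=\|X'\|,\qquad t=\int_0^\sigma g^p,\quad\text{where } g=A'/A .$$
So $A$ is the arc length of a linear flow, up to a constant, and
$$\ln\bar a(t)-\ln \bar a(0)=\int_0^\sigma(g-g^p).$$
The long-run average of $g$ is at most $\kappa<1$, so a constant $g$ gives decay. But $g^p$ is concave in $g$, and an arc length that grows in bursts can produce divergence. The imaginary parts of the eigenvalues limit how abrupt the bursts can be.

### 5.2 Spectral condition and critical discount factor

For $\lambda=\mu+i\nu$ with $\mu>0$, define
$$\Lambda_L(\lambda)=\frac{\operatorname{Im}\big[(|\nu|+i\mu)^p\big]}{\sin(p\pi/2)},$$
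using the principal power.

**Proposition 5.2.** Let Assumptions 5.1 and 5.2 hold. Suppose that every eigenvalue $\lambda$ of $M$ with $\operatorname{Re}\lambda>0$ satisfies
$$\operatorname{Re}\lambda<\Lambda_L(\lambda). \tag{5}$$
Then the solution of (ODE) is bounded, for every $\tau>0$ and every $R$.

For $L=2$, condition (5) reads $|\lambda|+|\operatorname{Im}\lambda|<1$. The next result is a converse.

**Proposition 5.3.** Fix $\gamma$ and either sampling scheme. Let $\lambda$ have positive real part, with $|\lambda|<\kappa$ and $\operatorname{Re}\lambda>\Lambda_L(\lambda)$. There exist a stochastic matrix $P$, a distribution $\rho$ and features $\Phi$ satisfying Assumptions 3.1 and 5.1, and a nonempty open cone $\mathcal O$, such that:

(a) The spectrum of $M$ lies in the segment $[\bar\lambda,\lambda]$.

(b) For every $\tau>0$, every $R$ and every closed ball $\mathcal K\subset\mathcal O$, there is $r_0$ such that $\|V_\omega\|_D$ grows exponentially whenever $w(0)\in r\mathcal K$ with $r\ge r_0$.

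(c) If $R=0$, then for every $w(0)\in\mathcal O$ the growth is exponential for all sufficiently small $\tau$.

Under trajectory sampling, $P$ has positive entries and $\gamma P\Phi=\Phi M$.

When $R=0$, the last identity says that the Bellman operator preserves the function class, which also contains the true value function. Approximation error therefore plays no role in the divergence. Combining the two propositions gives our main result.

**Theorem 5.4.** Fix $L\ge2$, the hidden widths and $\tau>0$, and let
$$\kappa_L=\Big(\frac{1-1/L}{\cos(\pi/(2L))}\Big)^L .$$
The solution of (ODE) is bounded for all problems, features and initializations satisfying Assumptions 3.1, 5.1 and 5.2 if and only if
$$\gamma\le\kappa_L\quad\text{(trajectory sampling)},\qquad \gamma\le\kappa_L^2\quad\text{(restart sampling)}.$$
Above the threshold, some solutions grow exponentially. Under the same assumptions, the target-free mean dynamics are bounded for every $\gamma\in(0,1)$.

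We have $\kappa_2=1/2$, $\kappa_3=64/(81\sqrt3)\approx0.456$ and $\lim_L\kappa_L=1/e$. With the sampling of [4], one hidden linear layer thus lowers the critical discount factor from $1$ to $1/4$. Tuning the target rate does not move the threshold.

**Remark 5.5.** Two classes of problems have bounded solutions at every discount factor. If $DP$ is symmetric, then $M$ has real spectrum and (5) reads $\lambda<\lambda^p$, which holds. If the features are whitened, meaning $\bar G=I$, then $\|M\|<1$. This also suffices, as shown at the end of Sec. A.2.

## 6 DIVERGENCE ANALYSIS FOR RELU CRITICS

We now turn to the sampled recursion (2). Consider the network with $m\ge1$ hidden units
$$V_\omega(s)=c+\sum_{j=1}^m a_j\,(w_jx_s)_+,\qquad \omega=(c,z),\quad z=(a,w)\in\mathbb R^{2m}.$$
The derivative of $(\cdot)_+$ at zero is taken to be zero, so a unit with $w_j\le0$ stays frozen.

For $K\ge100$, let $\mathcal M_K$ be the following problem. An episode starts in state $1$, moves to state $2$, and ends. All rewards are zero, and so is the true value function. The inputs are $x_1=1-\gamma/K$ and $x_2=1$. The network can represent every function on these two states.

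We run (2) from time $t_0$, under either sampling scheme, with
$$\beta_t=t^{-\beta},\qquad \xi_t=\frac{\xi}{t},\qquad \beta\in(\tfrac12,1),\qquad 0<\xi\le\frac{\zeta}{3K},\qquad \zeta:=\frac{\min(1-\beta,\,2\beta-1)}{100}.$$

**Theorem 6.1.** Let $\gamma\in(0,1)$. Suppose that the initial weights $\omega^0=(c^0,z^0)$ satisfy
$$w_j^0>|a_j^0|\ \text{ for some } j,\qquad K\,|V_{\omega^0}(2)|>64\|z^0\|^2. \tag{6}$$
On $\mathcal M_K$, with probability tending to one as $t_0\to\infty$, both of the following hold.

(a) The iterates (2) satisfy $\liminf_t t^{-K\xi/2}|V_{\omega_t}(1)|>0$.

(b) Target-free TD learning, with the same initial weights, samples and stepsizes $\beta_t$, has bounded iterates and satisfies $V_{\omega_t}\to0$.

Moreover, for all sufficiently small $\tau$, the solution of (ODE) satisfies $\liminf_t e^{-K\tau t/2}|V_{\omega(t)}(1)|>0$.

**Corollary 6.2.** Let $\gamma\in(0,1)$ and $c^0=0$. Draw the $a_j^0$ and $w_j^0$ independently from a common symmetric density. For every $\delta>0$, there exist $K$, $\xi$ and $t_0$ such that (a) and (b) hold with probability at least $1-(3/4)^m-\delta$.

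The mechanism is easiest to see with one unit and $a=w$. Fitting state $2$ forces $c=-a^2$. The target network then assigns to state $2$ the value $-(\overline{a^2}-\bar a^2)$, where bars denote moving averages. This is minus the recent variance of $a$. Fitting state $1$ forces $a^2$ to equal $K$ times this variance. So growth of $a$ creates variance, and variance creates further growth.

**Remark 6.3.** With actor stepsizes $\alpha_t=1/(t\ln t)$, the three schedules satisfy the stepsize assumption of [4]. If all actions in $\mathcal M_K$ have the same effect, Th. 6.1 applies to the full actor-critic algorithm, whatever the actor does.

## 7 CONCLUSION AND FUTURE WORK

Polyak averaging of the weights can by itself make on-policy TD learning diverge. For deep linear critics we found the exact discount factor at which this becomes possible. For ReLU critics with an output bias it is possible at every discount factor.

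Th. 5.4 concerns boundedness of the mean dynamics from balanced weights. Convergence below the threshold, unbalanced weights and sampled updates remain open in that setting. Th. 6.1 covers unbalanced weights and sampled updates, but it uses episode termination and hidden units without biases. Both constructions are worst cases. In view of Remark 5.5, it would be useful to know whether whitening the inputs of each layer prevents the divergence in general networks.

# Supplementary Material

## A Proofs for Sec. 5: deep linear critics

### A.1 Proof of Lem. 5.1

The matrix $W_L$ is a row vector. By downward induction, Assumption 5.2 gives unit vectors $o_l$, with $o_L=1$, such that initially
$$W_1=o_1w^T,\qquad W_l=a\,o_lo_{l-1}^T\quad(2\le l\le L),\qquad a=\|w\|.$$
Fix the $o_l$ and let $(a,w)$ vary freely. This defines a linear subspace of weights.

Suppose that both networks lie in this subspace, with coordinates $(a,w)$ and $(\bar a,\bar w)$. Put $e=\bar G(y-a^kw)$. Then (ODE) gives
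$$\dot W_1=a^ko_1e^T,\qquad \dot W_l=a^{k-1}(w^Te)\,o_lo_{l-1}^T.$$
The subspace is therefore invariant, with $\dot w=a^ke$ and $\dot a=a^{k-1}w^Te$. The quantity $a^2-\|w\|^2$ is conserved, and $(a,w)=0$ is an equilibrium for every target. Hence $a=\|w\|$ at all times, which gives (4).

The inequality $\|\bar w\|\le\bar a$ follows from the triangle inequality. It implies $\|y\|\le C(1+\bar a)^L$. For large $C_0$, on the surface $\|w\|=C_0(1+\bar a)$ we then have $w^T\dot w<0$ and $\dot{\bar a}>0$. Thus $\|w\|\le C_0(1+\bar a)$ at all times. Grönwall's lemma gives global existence. ∎

We record two further facts. Since $\dot u=\|w\|^k(I+kww^T/\|w\|^2)\dot w$,
$$\tfrac12\tfrac d{dt}\|y-u\|_{\bar G}^2\le-\tau^{-1}\|w\|^{2k}\|\bar G(y-u)\|^2+(y-u)^T\bar G\dot y. \tag{7}$$
Also, dividing a solution $(w,\bar w,\bar a)$ by $r>0$ gives a solution of the differential equations (4) with parameters
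$$(\tau r^{-2k},\ b\,r^{-L}). \tag{8}$$

Let $w_*$ denote the solution of $\|w_*\|^kw_*=\bar a^kM\bar w$. Explicitly, $w_*=(\bar a/\|M\bar w\|)^pM\bar w$, with $w_*=0$ when $M\bar w=0$.

### A.2 Proof of Prop. 5.2: boundedness

We first prove the arc length inequality. We then apply it to a rescaled limit of a hypothetical unbounded solution.

**Lemma A.1.** If $\varphi$ lies in the closed first quadrant of $\mathbb C$, then
$$(\operatorname{Im}\varphi)^p\ge\frac{\operatorname{Im}(\varphi^p)}{\sin(p\pi/2)},$$
with equality on the two boundary half-axes.

*Proof.* The function $\sin(p\vartheta)/\sin^p\vartheta$ has logarithmic derivative $p(\cot p\vartheta-\cot\vartheta)>0$ on $(0,\pi/2]$. Its maximum is therefore $\sin(p\pi/2)$, attained at $\pi/2$. On the real half-axis both sides vanish. ∎

**Lemma A.2.** Assume the spectral condition of Prop. 5.2. Let $v\ne0$ be a real vector and $A_0>0$. Set $\mathcal A(\sigma)=A_0+\int_0^\sigma\|e^{rM}v\|\,dr$ and $g=\mathcal A'/\mathcal A$. There exist $\theta\in(0,1)$ and $C$ such that
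$$\ln\mathcal A(\sigma)\le\theta\int_0^\sigma g^p+C\qquad\text{for all }\sigma\ge0.$$

*Proof.* By the Jordan decomposition, as $\sigma\to\infty$,
$$e^{\sigma M}v=\sigma^je^{\mu\sigma}\big(Q(\sigma)+o(1)\big),\qquad Q(\sigma)=\sum_le^{i\nu_l\sigma}v_l .$$
Here the $v_l$ are eigenvectors for distinct eigenvalues $\mu+i\nu_l$, and $Q$ is real on $\mathbb R$. The $v_l$ are linearly independent. Hence the Hermitian norm $\|Q\|$ lies between positive constants on each horizontal strip of $\mathbb C$.

If $\mu\le0$, then $g\to0$. Eventually $g\le g^p/2$, and the claim follows by integration.

Let $\mu>0$ and $\nu=\max_l|\nu_l|$, so that $\mu+i\nu$ is an eigenvalue. In this proof, $x$ and $y$ denote real coordinates. Define
$$H(x+iy)=\mu x+\ln\int_0^\infty e^{-\mu r}\|Q(x+iy-r)\|\,dr .$$
On the real axis, $e^{H(x)}=\int_{-\infty}^xe^{\mu r}\|Q(r)\|dr$. So $g_0(x):=H_x(x)$ lies between positive constants. Dominated convergence gives $g=g_0+o(1)$ and $\ln\mathcal A(\sigma)=\mu\sigma+o(\sigma)$. By (5), it suffices to prove
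$$\liminf_{S\to\infty}\frac1S\int_0^Sg_0^p\ \ge\ \Lambda_L(\mu+i\nu). \tag{9}$$

We use two classical facts.

- A sum of functions with subharmonic logarithm has subharmonic logarithm [12, Sec. 1.6].
- A subharmonic function on a half-plane that is bounded above, and has nonpositive boundary values, is nonpositive [19].

The first fact applies to $\|Q\|^2$, a sum of squared moduli of entire functions. It then applies to Riemann sums of the integral defining $H$, which converge locally uniformly. Hence $H$ is subharmonic. It is also smooth and even in $y$, and it satisfies $H\le\mu x+\nu|y|+C$.

The function $h(x)=H(x)-\mu x$ is bounded on $\mathbb R$, as are $h'$ and $h''$. Let $\mathcal Ph$ be its Poisson extension to $y>0$, and set
$$U=\mu x+\nu y+\mathcal Ph.$$
The gradient of $\mathcal Ph$ is bounded and continuous up to the real axis. Indeed, $(\mathcal Ph)_x=\mathcal P(h')$, and
$$(\mathcal Ph)_y=\frac1\pi\int_0^\infty\frac{r^2-y^2}{(r^2+y^2)^2}\big(h(x+r)+h(x-r)-2h(x)\big)\,dr,$$
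where the integrand is dominated by $C\min(1,r^{-2})$. Since $\mathcal Ph$ is bounded and harmonic, its gradient is also $O(1/y)$, uniformly in $x$.

The second fact gives $H\le U$ on the upper half-plane, with equality on the axis. On the axis we therefore have $U_y\ge H_y=0$ and $U_x=g_0$. Applying the same fact to the bounded harmonic functions $-U_y$ and $\inf g_0-U_x$ gives $U_y\ge0$ and $U_x\ge\inf g_0>0$ throughout.

Thus $\varphi=U_y+iU_x$ is a bounded holomorphic function with values in the first quadrant. It tends uniformly to $\nu+i\mu$ as $y\to\infty$. Cauchy's theorem on the rectangle $[0,S]\times[0,\sqrt S]$ gives
$$\frac1S\int_0^S\varphi(x)^p\,dx=\frac1S\int_0^S\varphi(x+i\sqrt S)^p\,dx+O(S^{-1/2})\longrightarrow(\nu+i\mu)^p.$$
Since $g_0=\operatorname{Im}\varphi$ on the axis, Lem. A.1 yields (9). ∎

**End of the proof of Prop. 5.2.** By Lem. 5.1, it suffices to bound $\bar a$. Suppose that $\bar a$ is unbounded.

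*Rescaling.* For large $j$, let $t_j'$ be the first time at which $\bar a=j^2$, and let $t_j$ be the last earlier time at which $\bar a=j$. Since $\dot{\bar a}\le C(1+\bar a)$, we have $t_j'-t_j\to\infty$. Define
$$(w_j,\bar w_j,\bar a_j)(t)=j^{-1}(w,\bar w,\bar a)(t_j+t).$$
On each interval $[0,T]$, these functions are uniformly bounded and $(\bar w_j,\bar a_j)$ are uniformly Lipschitz. A subsequence of the latter converges locally uniformly. We denote its limit again by $(\bar w,\bar a)$. It satisfies $\bar a\ge1$ on $[0,\infty)$.

*The limit equation.* Integrate (7) with the parameters (8) for $r=j$. This gives
$$\int_0^T\|w_j\|^{2k}\|y_j-u_j\|^2dt\to0.$$
Moreover $y_j\to\bar a^kM\bar w$ uniformly on $[0,T]$, and $w\mapsto\|w\|^kw$ is a homeomorphism. Hence $\min(\|w_j\|,\|w_j-w_*\|)\to0$ in measure, where $w_*$ is computed from the limit.

It follows that $w_j-\chi_jw_*\to0$ in $L^1([0,T])$ for some measurable $\chi_j$ with values in $\{0,1\}$. Let $\chi$, with values in $[0,1]$, be a weak-$*$ limit point of $(\chi_j)$. Then $X=e^t\bar w$ and $A=e^t\bar a$ satisfy $A\ge e^t$ and, almost everywhere,
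$$\dot X=\chi\Big(\frac A{\|MX\|}\Big)^pMX,\qquad \dot A=\|\dot X\|.$$
Both derivatives vanish almost everywhere on $\{MX=0\}$.

*Solving it.* Let $t_\circ$ belong to a connected component of $\{t\ge0:MX(t)\ne0\}$. Put $v=MX(t_\circ)$ and $\sigma(t)=\int_{t_\circ}^t\chi(A/\|MX\|)^p$. On this component, $MX(t)=e^{\sigma(t)M}v$.

The component cannot have two finite endpoints at which $MX=0$. That would require $e^{\sigma M}v\to0$ both as $\sigma\to+\infty$ and as $\sigma\to-\infty$, which forces $v=0$. So either $MX=0$ for all large $t$, or $MX\neq0$ on some half-line $[t_\circ,\infty)$.

In the first case $A$ is eventually constant, contradicting $A\ge e^t$. In the second case $A(t)=\mathcal A(\sigma(t))$, with $A_0=A(t_\circ)$, and
$$\int_0^{\sigma(t)}g^p=\int_{t_\circ}^t\chi\le t.$$
Lem. A.2 gives $t\le\ln A(t)\le\theta t+C$ for all $t\ge t_\circ$, a contradiction. ∎

If $\|M\|<1$, the inequality $\|X\|\le A$ gives $g\le\|M\|$ along the limit trajectory. Then $g\le\|M\|^{1/L}g^p$, which can replace Lem. A.2 in the last step. This proves the second claim of Remark 5.5.

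### A.3 Proof of Prop. 5.3: divergence

The proof has three steps. We construct a matrix $M$ that nearly attains (9), realize it by a Markov chain, and show that the divergence survives when the regression is inexact.

Write $\lambda=\mu+i\nu$. Real numbers in $(0,1)$ satisfy (5), so we may assume $\nu>0$. If $e^{\ell M}=e^{\mu\ell}I$ for some $\ell>0$, define for $X_0\neq0$
$$g_{X_0}(\sigma)=\frac{\|Me^{\sigma M}X_0\|}{\int_{-\infty}^\sigma\|Me^{rM}X_0\|dr},\qquad \Gamma(X_0)=\frac1\ell\int_0^\ell g_{X_0}^p .$$
The function $g_{X_0}$ is $\ell$-periodic. The function $\Gamma$ is continuous, and invariant under scaling and under $e^{\sigma M}$.

**Lemma A.3.** There exist $\ell>0$ and a real matrix $M$, with spectrum in $[\bar\lambda,\lambda]$ and $e^{\ell M}=e^{\mu\ell}I$, for which the open cone
$$\mathcal O=\{X_0:\ X_0^TMX_0>\|X_0\|^2,\ \Gamma(X_0)<\mu\}$$
is nonempty.

*Proof.* Write $\langle\cdot\rangle$ for the average over a period.

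*(i) A limiting profile.* Define a holomorphic map $\psi$ from the unit disk to the open first quadrant by
$$\psi(z)^2=\nu^2-\mu^2+2i\mu\nu\,\frac{1+z}{1-z}.$$
Then $\psi(0)=\nu+i\mu$. Away from $z=1$, the boundary values of $\psi$ lie on the two half-axes. Also $|\psi(re^{ix})|\le C|x|^{-1/2}$ for $|x|\le\pi$, uniformly in $r<1$.

The equality case of Lem. A.1, dominated convergence and the mean value property of $\psi^p$ give
$$\big\langle(\operatorname{Im}\psi(re^{ix}))^p\big\rangle\to\Lambda_L(\lambda)<\mu\qquad(r\uparrow1).$$
Fix $r<1$ for which this average is less than $\mu$, and write
$$\psi(re^{ix})=f(x)+iF(x)=\nu+i\mu+\sum_{n\ge1}c_ne^{inx}.$$
The functions $f$ and $F$ are smooth and positive, with $\langle f\rangle=\nu$ and $\langle F^p\rangle<\mu$.

Let $E(x)=\ln|2\sin(x/2)|=-\sum_{n\ge1}\cos(nx)/n$, and define
$$H(x)=\mu x+\frac1\pi\int_0^{2\pi}E(x-t)f(t)\,dt=\mu x-\operatorname{Re}\sum_{n\ge1}\frac{c_n}ne^{inx}.$$
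Then $H'=F$, so $H$ is increasing.

*(ii) Discretization.* For an integer $J$, set $N=J/\nu$. Choose $t_1,\dots,t_{2J}$ at equally spaced quantiles of $f$ on $[0,2\pi]$. Then $N^{-1}\sum_j\delta_{t_j}$ converges weakly to $f(t)dt/\pi$ as $J\to\infty$. Define
$$Q_J(x)=\prod_{j=1}^{2J}2\sin\frac{x-t_j}2,\qquad Z_J(\sigma)=e^{\mu\sigma}Q_J(\sigma/N),\qquad H_J(x)=\frac1N\ln|Z_J(Nx)|.$$
The function $Q_J$ is a real trigonometric polynomial of degree $J$.

We have $\limsup_J\sup_x(H_J-H)\le0$. To see this, bound $E$ above by the continuous kernel $\max(E,-C)$. Convolutions with this kernel converge uniformly, and the kernel tends to $E$ in $L^1$ as $C\to\infty$.

The periodic function $H_J-H$ has mean zero, so this upper bound forces it to tend to zero in $L^1$. As $H$ is continuous and increasing, we obtain
$$\sup_{x'\le x}H_J(x')\to H(x)\qquad\text{for every }x.$$

Let $B_J(\sigma)=\int_{-\infty}^\sigma|Z_J'|$ and $g_J=B_J'/B_J$. The function $Z_J'$ has at most $2J$ zeros per period $\ell=2\pi N$, and $Z_J(\sigma-\ell)=e^{-\mu\ell}Z_J(\sigma)$. Therefore
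$$\sup_{\sigma'\le\sigma}|Z_J(\sigma')|\le B_J(\sigma)\le CJ\sup_{\sigma'\le\sigma}|Z_J(\sigma')|.$$
It follows that $N^{-1}\ln B_J(Nx)\to H(x)$. Hence $\int_Ig_J(Nx)\,dx\to\int_IF$ for every bounded interval $I$.

Apply Jensen's inequality on each cell of a partition of $[0,2\pi]$, let $J\to\infty$, and then refine the partition. This gives $\limsup_J\langle g_J^p\rangle\le\langle F^p\rangle<\mu$. Fix $J$ with $\langle g_J^p\rangle<\mu$.

*(iii) The matrix.* On the space of real trigonometric polynomials of degree at most $J$, take
$$M=\mu I+N^{-1}\frac d{dx},\qquad \|Q\|^2=Q(0)^2+\varepsilon^2\langle Q^2\rangle.$$
The eigenvalues of $M$ are $\mu+in/N$ for $|n|\le J$, and $e^{\ell M}=e^{\mu\ell}I$. Moreover $(e^{\sigma M}Q_J)(0)=Z_J(\sigma)$.

Choose $\sigma_0$ slightly to the right of a zero of $Z_J$, so that $Z_J'(\sigma_0)/Z_J(\sigma_0)>1$. Put $X_0=e^{\sigma_0M}Q_J$. As $\varepsilon\to0$,
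$$\Gamma(X_0)\to\langle g_J^p\rangle<\mu,\qquad \frac{X_0^TMX_0}{\|X_0\|^2}\to\frac{Z_J'(\sigma_0)}{Z_J(\sigma_0)}>1,$$
where coordinates are taken in an orthonormal basis. Fixing a small $\varepsilon$ completes the proof. ∎

**Lemma A.4.** Under either sampling scheme, every real matrix $M$ of spectral radius less than $\kappa$ equals $\gamma\bar G^{-1}\Phi^TDP\Phi$ for some stochastic $P$, some $\rho$ and some $\Phi$ satisfying Assumptions 3.1 and 5.1. Under trajectory sampling, one can take $P$ with positive entries and $\gamma P\Phi=\Phi M$.

*Proof.* Let $M_0$ have spectral radius less than one. Then $M_0^T$ is a strict contraction for some norm. Approximating the unit ball of this norm gives a polytope that $M_0^T$ maps into its interior.

Take the vertices as states, each being its own feature vector. Every interior point is a convex combination of all the vertices with positive weights. This defines a positive stochastic matrix $P_0$ with $P_0\Phi_0=\Phi_0M_0$, where $\Phi_0$ has full column rank. For trajectory sampling, take $M_0=M/\gamma$.

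For restart sampling, choose an integer $n$ so large that $M_0=M/(\sqrt\gamma(1-1/n))$ has spectral radius less than one. Let $d_0$ be the stationary distribution of $P_0$, and let $\bar G_0=\Phi_0^T\operatorname{diag}(d_0)\Phi_0$.

Use states $(j,s)$ with $0\le j\le n$. At each step $j$ becomes $\min(j+1,n)$ and $s$ moves according to $P_0$. Let $\rho=\delta_0\otimes d_0$. Take features $\gamma^{-j/2}\phi_0(s)$ for $j<n$, and zero for $j=n$. The kernel $\tilde P$ is irreducible, and $d(j,s)=(1-\gamma)\gamma^jd_0(s)$ for $j<n$. Consequently
$$\bar G=(1-\gamma)\,n\,\bar G_0,\qquad \gamma\Phi^TDP\Phi=\sqrt\gamma\,(1-\gamma)(n-1)\,\bar G_0M_0=\bar GM. \qquad∎$$

**Lemma A.5.** Let $M$ and $\mathcal O$ be as in Lem. A.3, let $\bar G$ be symmetric positive definite, and let $\mathcal K\subset\mathcal O$ be a closed ball. If $\tau$ and $\|b\|$ are small enough, then $\|u\|$ grows exponentially along every solution of (4) with $w(0)=X_0\in\mathcal K$.

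*Proof.* All constants below are uniform over $X_0\in\mathcal K$ and independent of $\tau$ and $b$.

*Initial phase.* Use the time variable $t/\tau$. For $\tau=0$ and $b=0$ the target is frozen, and
$$w'=-\|w\|^k\bar G\nabla\Psi(w),\qquad \Psi(w)=\frac{\|w\|^{L+1}}{L+1}-y_0^Tw,\qquad y_0=\|X_0\|^kMX_0 .$$
The definition of $\mathcal O$ gives $\Psi(X_0)<0=\Psi(0)$. The solution thus stays in a compact sublevel set that excludes the origin. It converges to the unique critical point of $\Psi$, where $u=y_0$. By (7) and Dini's theorem, $\|y_0-u\|_{\bar G}\to0$ uniformly on $\mathcal K$.

Fix $\epsilon>0$. By continuous dependence, for small $\tau$ and $b$ there is a time at which $\|y-u\|_{\bar G}\le\epsilon$ and $(\bar w,\bar a)$ is within $\epsilon$ of $(X_0,\|X_0\|)$. We take this time as the new origin.

*Growth of the target.* Define the reference solution
$$X^0(\sigma)=e^{\sigma M}X_0,\qquad A^0(\sigma)=\|X_0\|+\int_0^\sigma\|MX^0\|.$$
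The matrix $M$ is invertible and $e^{-\mu\sigma}e^{\sigma M}$ is periodic. Hence $\|X^0\|\asymp\|MX^0\|\asymp A^0\asymp e^{\mu\sigma}$, and
$$\int_0^\sigma\Big(\frac{\|MX^0\|}{A^0}\Big)^p=\Gamma(X_0)\,\sigma+O(1).$$
Choose $c_0>0$ such that $\|X^0\|\ge2c_0A^0$ for all $\sigma\ge0$. Set
$$E=\|y-u\|_{\bar G}/\bar a^L,\qquad \varrho=E+\|b\|/\bar a^L.$$
For a small $\eta\ge\epsilon$, consider the maximal time interval on which
$$\varrho\le\eta,\qquad \int_0^t\varrho\le\eta,\qquad \|\bar w\|\ge c_0\bar a. \tag{10}$$
These inequalities are strict at time zero if $\epsilon$ and $b$ are small.

On this interval $\|\bar a^kM\bar w\|\asymp\bar a^L$. Therefore $w=w_*+O(\varrho\bar a)$ and $\|w\|\asymp\bar a$. Put $X=e^t\bar w$ and $A=e^t\bar a$, and define $\sigma$ by $\dot\sigma=(A/\|MX\|)^p\asymp1$. Then
$$\frac{dX}{d\sigma}=MX+O(\varrho\|X\|),\qquad \frac{dA}{d\sigma}=(1+O(\varrho))\|MX\|.$$
Grönwall's lemma, applied to $e^{-\sigma M}X$, gives $X=X^0+O(\eta e^{\mu\sigma})$. It follows that
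$$A=(1+O(\eta))A^0,\qquad t=(1+O(\eta))\big(\Gamma(X_0)\sigma+O(1)\big).$$
Since $\max_{\mathcal K}\Gamma<\mu$, we can fix $\eta$ so that, for some $c_1,\delta>0$,
$$\|\bar w\|\ge\tfrac32c_0\bar a,\qquad \bar a=e^{-t}A\ge c_1e^{\delta t}. \tag{11}$$

*Control of the regression error.* We have $\|\dot y\|\le C\bar a^L$ and $\dot{\bar a}\ge-\bar a$. By (7) and (11), almost everywhere,
$$\dot E\le-(c_2\tau^{-1}e^{\delta t}-L)E+C$$
for some $c_2>0$. For small $\tau$, the function $Y=e^{\delta t}E$ then satisfies $\dot Y\le e^{\delta t}\big(C-c_2Y/(2\tau)\big)$. Hence $Y\le C(\epsilon+\tau)$, and
$$\varrho\le C(\epsilon+\tau+\|b\|)\,e^{-\delta t}.$$
If $\epsilon$, $\tau$ and $b$ are small, all inequalities in (10) remain strict with a fixed margin. The interval is therefore $[0,\infty)$, and $\|u\|\asymp\bar a^L$ grows exponentially. ∎

Lems. A.3 and A.4 provide the problem and item (a) of Prop. 5.3. Item (c) is Lem. A.5 with $b=0$. Item (b) follows from Lem. A.5 and the scaling (8). ∎

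### A.4 Proof of Th. 5.4

For $\operatorname{Re}\lambda>0$, write $\operatorname{Re}\lambda=|\lambda|\sin\vartheta$ with $\vartheta\in(0,\pi/2]$. Since $\kappa_L^{1/L}=p/\sin(p\pi/2)$,
$$\frac{\Lambda_L(\lambda)}{\operatorname{Re}\lambda}=\Big(\frac{\kappa_L}{|\lambda|}\Big)^{1/L}\frac{\sin p\vartheta}{p\sin\vartheta}.$$
The last factor exceeds one by strict concavity of the sine, and it tends to one as $\vartheta\to0$.

If $\kappa\le\kappa_L$, then every eigenvalue of $M$ with positive real part satisfies (5), and Prop. 5.2 applies. If $\kappa>\kappa_L$, take $|\lambda|\in(\kappa_L,\kappa)$ and $\vartheta$ small, and apply Prop. 5.3(b).

Without a target, the computation of Sec. A.1 still shows that the network stays balanced. So $\|V_\omega\|_D\asymp\|W_L\|^L$. By (3), $\|W_L\|$ decreases whenever it is large, and all layers have the same norm. ∎

## B Proofs for Sec. 6: ReLU critics

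Constants may depend on $\gamma,K,m,\beta,\xi$ and $\omega^0$, but not on $t$ or $t_0$. In Secs. B.1 to B.3, $o(1)$ denotes a quantity that tends to zero as $t_0\to\infty$, uniformly in $t$.

### B.1 Preliminary estimates

**The sampling event.** Define blocks by $t_{i+1}=t_i+\lceil t_i^{1/4}\rceil$. Set $h_i=(t_{i+1}-t_i)t_i^{-\beta}\le2t_i^{-1/4}$, and note that $\sum_ih_i=\infty$. Let $\mathcal E$ be the event that, in every block $[t_i,t_{i+1})$, the empirical frequency of each state is within $t_i^{-1/10}$ of its weight under $d$.

By the Poisson equation of the finite irreducible chain, a centered visit count is a martingale with bounded increments plus a bounded term. Azuma's inequality bounds the failure probability in block $i$ by $C\exp(-t_i^{1/20}/C)$. Hence $\mathbb P(\mathcal E)\to1$ as $t_0\to\infty$. The rest of the argument is deterministic on $\mathcal E$.

**The hidden weights.** Put $u(z)=\sum_ja_j(w_j)_+$, so that $V_\omega(s)=c+x_su(z)$. The Cauchy–Schwarz inequality gives
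$$|u(z)|\le\tfrac12\|z\|^2,\qquad |u(z')-u(z)|\le\|z\|\,\|z'-z\|+\tfrac12\|z'-z\|^2. \tag{12}$$
Call unit $j$ *active* if $w_j>0$. Let $\eta_t$ be the TD error at time $t$ multiplied by $\beta_tx_{\tilde S_t}$. With or without a target, an active unit is updated by
$$a_j^+=a_j+\eta_tw_j,\qquad w_j^+=w_j+\eta_ta_j. \tag{13}$$
Thus $w_j\pm a_j$ is multiplied by $1\pm\eta_t$, and $w_j^2-a_j^2$ by $1-\eta_t^2$. Inactive units never move. Let $B=\|z^0\|$ and $n_t=\sum_{j\text{ active}}(a_j^2+w_j^2)$.

**Lemma B.1.** There is $\Delta>0$, depending only on $z^0$, such that if $\sum_{r<t}\eta_r^2\le1/4$, then
$$n_t\ge\Delta,\qquad \|z_t\|^2\le2|u(z_t)|+2B^2.$$

*Proof.* For the unit in (6), both $w_j+a_j$ and $w_j-a_j$ stay positive. Their product is at least $3/4$ of its initial value. This gives $\Delta$.

Let $B_j^2=(a_j^0)^2+(w_j^0)^2$. At least one of the two positive products $\prod_{r<t}(1\pm\eta_r)$ is at most one. Summing over active units,
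$$n_t=2u+\sum(w_j-a_j)^2=-2u+\sum(w_j+a_j)^2.$$
Hence $n_t\le2|u|+2\sum_{j\text{ active}}B_j^2$.

Just before a unit becomes inactive, $0<w_j\le-\eta a_j\le|a_j|/2$. So $\frac34a_j^2\le a_j^2-w_j^2\le B_j^2$. After that step, $|a_j^+|\le|a_j|$ and $|w_j^+|\le|a_j|/2$. The unit then has squared norm at most $\frac53B_j^2$. A unit that is inactive from the start has squared norm $B_j^2$. Summing over all units proves the claim. ∎

### B.2 Proof of Th. 6.1(a)

Set $y_t=-KV_{\bar\omega_t}(2)$, with initial value $y^0$. The symmetry $(c,a)\mapsto(-c,-a)$ lets us assume $y^0>0$. Then (6) gives $y^0>64B^2$. Writing $u_t=u(z_t)$, the TD error at either state $s$ is
$$e_t(s)=-(c_t+y_t)-x_s(u_t-y_t).$$
Since $x_1\ne x_2$,
$$|c_t+y_t|+|u_t-y_t|\le C\|e_t\|_D. \tag{14}$$

We prove by induction that, for large $t_0$ and all $t\ge t_0$,
$$\|\omega_t\|+\|\bar\omega_t\|\le t^\zeta. \tag{15}$$
Assume (15) up to some time $T$. The following three steps concern times up to $T$.

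**(i) The online network tracks its regression target.** By (15), $e_t$ and $n_t$ are $O(t^{2\zeta})$, and $y_{t+1}-y_t=O(t^{2\zeta-1})$. Also $\sum\eta_t^2\le C\sum t^{4\zeta-2\beta}=o(1)$, so Lem. B.1 applies. By (12), each step changes $e_t$ by $O(\beta_tt^{4\zeta})$.

Let $x=(x_1,x_2)^T$ and $\Theta_t=\mathbf 1\mathbf 1^T+n_txx^T$. Consider a step at state $s$ in which no unit becomes inactive. Then (13) gives $u_{t+1}-u_t=\eta_tn_t+\eta_t^2u_t$ and $n_{t+1}-n_t=O(\beta_tt^{4\zeta})$. With $\mathbf 1_s$ the indicator vector of $s$,
$$e_{t+1}=e_t-\beta_te_t(s)\,\Theta_t\mathbf 1_s+O(\beta_t^2t^{6\zeta}+t^{2\zeta-1}).$$
Summing over a block in which no unit becomes inactive, and using $\mathcal E$,
$$e_{t_{i+1}}=(I-h_i\Theta_{t_i}D)\,e_{t_i}+O\Big(h_i\big(t_i^{4\zeta-1/10}+h_it_i^{6\zeta}+t_i^{2\zeta+\beta-1}\big)\Big).$$
The three errors come from the state frequencies, the variations within the block, and the motion of the target. Each is $O(h_it_i^{-\zeta})$.

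The matrix $\Theta_tD$ is self-adjoint for the inner product defined by $D$. Since $n_t\ge\Delta$, its eigenvalues lie in $[\lambda_0,Ct^{2\zeta}]$ for some $\lambda_0>0$. As $h_it_i^{2\zeta}=o(1)$,
$$\|e_{t_{i+1}}\|_D\le(1-\lambda_0h_i)\|e_{t_i}\|_D+Ch_it_i^{-\zeta}.$$
At most $m$ blocks contain a step in which a unit becomes inactive. In any block, $e$ varies by $O(h_it_i^{4\zeta})=O(t_i^{-\zeta})$. So in the exceptional blocks the same inequality holds with last term $Ct_i^{-\zeta}$. For $t\in[t_i,t_{i+1})$ we obtain
$$\|e_t\|_D\le\|e_{t_0}\|_D\exp\Big(-\lambda_0\sum_{j<i}h_j\Big)+Ct_0^{-\zeta}. \tag{16}$$

**(ii) Initial phase.** Let $t_*=t_0+\lceil t_0^{(1+\beta)/2}\rceil$. Up to time $t_*$, the target moves by $O(t_0^{\zeta-(1-\beta)/2})=o(1)$. By (14), (16) and Lem. B.1, the online weights are bounded by a constant during this phase.

For $t\ge t_*$, the sum in (16) is at least $t_0^{(1-\beta)/2}/C$, so $e_t=o(1)$. Since $y^0>64B^2$, the following inequalities hold at $t=t_*$:
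$$y_t\ge y^0/2,\qquad \|\bar z_t\|\le\sqrt{y_t}/8. \tag{17}$$

**(iii) Growth of the target.** Suppose that (17) holds at some $t\ge t_*$. By (14) and $y_{t+1}-y_t=o(1)$,
$$|c_{t+1}+y_t|\le y_t/10,\qquad |u_{t+1}-y_t|\le y_t/10. \tag{18}$$
Lem. B.1 then gives $\|z_{t+1}\|\le2\sqrt{y_t}$. Therefore $\|\bar z_{t+1}-\bar z_t\|\le\frac{17}8\xi_t\sqrt{y_t}$. Moreover
$$|\bar c_t|=|y_t/K+u(\bar z_t)|\le\big(\tfrac1K+\tfrac1{128}\big)y_t.$$
By the definition of $y_t$,
$$\frac{y_{t+1}-y_t}K=\xi_t(\bar c_t-c_{t+1})-\big(u(\bar z_{t+1})-u(\bar z_t)\big).$$
Combining these estimates with (12),
$$\Big|\frac{y_{t+1}-y_t}{K\xi_ty_t}-1\Big|\le\frac1{10}+\frac1K+\frac1{128}+\frac{17}{64}+3\xi_t\le\frac12 .$$
Thus
$$1+\tfrac12K\xi_t\le y_{t+1}/y_t\le1+\tfrac32K\xi_t. \tag{19}$$
Also $\|\bar z_{t+1}\|\le(1+16\xi_t)\sqrt{y_t}/8$. For $K\ge100$ and small $\xi_t$, we have $(1+16\xi_t)^2\le1+K\xi_t/2$. So (17) holds at time $t+1$.

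**End of the proof.** By (19), $y_t\le Ct^{3K\xi/2}\le Ct^{\zeta/2}$. Steps (ii) and (iii) then give $\|\omega_T\|+\|\bar\omega_T\|\le CT^{\zeta/2}$. One more step changes the weights by $o(1)$. For large $t_0$, this proves (15) at time $T+1$ and closes the induction.

The lower bound in (19) now gives $\liminf_tt^{-K\xi/2}y_t>0$. Since $V_{\omega_t}(1)=-\gamma y_t/K-e_t(1)$ and $e_t$ is bounded, (a) follows. ∎

### B.3 Proof of Th. 6.1(b)

Let $N_t=c_t^2+\|a_t\|^2$ and $V_t=V_{\omega_t}$. We argue up to the first time at which $N_t>N_{t_0}+1$. By induction using (13), $|\eta_t|\le1$ and $|w_j^2-a_j^2|$ does not increase. So the weights are bounded by a constant.

The TD error at $s$ is $(\gamma PV_t-V_t)(s)$. Each step therefore changes $V_t$ by $O(\beta_t\|V_t\|_D)$, and within block $i$,
$$V_t=V_{t_i}+O(h_i\|V_{t_i}\|_D). \tag{20}$$
For a step at state $s$, Euler's identity gives
$$N_{t+1}-N_t=2\beta_tV_t(s)\,(\gamma PV_t-V_t)(s)+O(\beta_t^2\|V_t\|_D^2).$$
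Sum over the block and use $\mathcal E$, (20) and (1):
$$N_{t_{i+1}}-N_{t_i}\le-\big(2(1-\kappa)-o(1)\big)h_i\|V_{t_i}\|_D^2 .$$
Within a block, $N_t$ varies by $o(1)$. So the level $N_{t_0}+1$ is never exceeded, and $\sum_ih_i\|V_{t_i}\|_D^2<\infty$.

By (20), the increments of $\|V_{t_i}\|_D^2$ are then absolutely summable, so this sequence converges. Its limit is zero because $\sum_ih_i=\infty$. Using (20) again, $V_t\to0$. ∎

### B.4 Proof of Th. 6.1 for the mean dynamics

Along (ODE), a unit freezes when $w_j$ reaches zero. For active units, $w_j+a_j$ and $w_j-a_j$ are multiplied by reciprocal positive factors that do not depend on $j$. The conclusions of Lem. B.1 therefore hold at all times. With the notation of Sec. B.2, almost everywhere,
$$\dot e=-\Theta De+\dot y\,(x-\mathbf 1),\qquad \tfrac d{dt}\|e\|_D\le-\lambda_0\|e\|_D+C|\dot y|. \tag{21}$$

As long as $\|\bar\omega-\omega^0\|\le1$ and $\|e\|_D\le\|e(0)\|_D+1$, the online weights are bounded and $\dot{\bar\omega}=O(\tau)$. For small $\tau$, both conditions persist until time $\tau^{-1/2}$. At that time, $e$ and $\bar\omega-\omega^0$ tend to zero with $\tau$.

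Choose $c_1>0$ so that $\|e\|_D\le c_1y$ implies $|c+y|\le y/10$, $|u-y|\le y/10$ and $|e(1)|\le\gamma y/(2K)$. For small $\tau$, this condition and (17) hold at time $\tau^{-1/2}$. While they hold, the estimates of step (iii) give
$$\tfrac12K\tau\le\dot y/y\le\tfrac32K\tau,\qquad \tfrac d{dt}\|\bar z\|\le2\tau\sqrt y<\tfrac d{dt}\big(\sqrt y/8\big).$$
So (17) is preserved. When $\|e\|_D=c_1y$, (21) gives $\frac d{dt}\|e\|_D\le(C\tau-\lambda_0c_1)y<0$, so this condition is preserved as well. Hence $y$ grows at least like $e^{K\tau t/2}$, and $|V_\omega(1)|\ge\gamma y/(2K)$. ∎

### B.5 Proof of Cor. 6.2

Each unit satisfies $w_j^0>|a_j^0|$ with probability $1/4$, independently of the others. On the event that some unit does, $V_{\omega^0}(2)\ne0$ almost surely, and this value does not depend on $K$. The probability of (6) therefore tends to $1-(3/4)^m$ as $K\to\infty$.

Fix $K$ for which this probability is within $\delta/2$ of its limit, and take $\xi=\zeta/(3K)$. Th. 6.1 and dominated convergence over $\omega^0$ give the claim for large $t_0$. ∎
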